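# MEASURE MULTIPLIERS FOR N-STAGE STOCHASTIC CONVEX PROGRAMS WITH BOUNDED DECISIONS AND BOREL DATA

Claude

*Autonomous unpublished manuscript*

When observations and decisions alternate, a constraint that must hold at the end limits what can be done at the beginning, and it may do so through scenarios of probability zero. The prices attached to such constraints are then measures rather than functions. We study them in the following model of Rockafellar [1].

At stage $k=1,\dots,N$ one observes $\xi_k\in R^{\nu_k}$ and chooses $z_k\in R^{n_k}$. We write $\xi^k=(\xi_1,\dots,\xi_k)$ and $z^k=(z_1,\dots,z_k)$. The histories $\xi^k$ lie in a Euclidean space $H_k$, with $H_0$ a single point. The scenario $\xi=\xi^N$ ranges over a nonempty Borel set $\Xi$ and has distribution $\sigma$. The set $\Xi$ need not be bounded or closed, and it need not be the support of $\sigma$. The decision $z=z^N\in R^n$ must belong to

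$$D(\xi)=\{z\in X\mid f_i(\xi,z)\le 0,\ i=1,\dots,m\},\tag{1}$$

and it costs $f_0(\xi,z)$.

The following assumptions are in force throughout. The set $X$ is nonempty, compact and convex. Each $f_i$ is Borel in $\xi$, and finite and convex in $z$. Each $f_0(\cdot,z)$ is $\sigma$-summable. The functions $f_1,\dots,f_m$ are bounded on $\Xi\times U$ for some neighborhood $U$ of $X$. (This last property can be arranged, without altering (1), by dividing each constraint by a positive function of $\xi$.)

Let $\mathcal N$ be the space of decision rules

$$x(\xi)=(x_1(\xi^1),\dots,x_N(\xi^N)),\qquad x_k \text{ bounded and Borel on } H_k,\tag{2}$$

and let $\mathcal X$ consist of those with $x(\xi)\in X$ for all $\xi\in\Xi$. A rule is *feasible* if $x(\xi)\in D(\xi)$ for every $\xi\in\Xi$. The primal problem is

(P) minimize $\Phi(x)=\int f_0(\xi,x(\xi))\,\sigma(d\xi)$ over all feasible rules.

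It is *strictly feasible* if there are $x^\circ\in\mathcal X$ and $\varepsilon>0$ with $f_i(\xi,x^\circ(\xi))\le-\varepsilon$ for all $\xi\in\Xi$ and $i\ge1$.

Let $\mathcal Y$ be the set of $m$-tuples $y$ of finite nonnegative Borel measures on $\Xi$, and let $\|y\|=\sum_i y_i(\Xi)$. With

$$\langle f(x),y\rangle=\sum_{i=1}^m\int f_i(\xi,x(\xi))\,y_i(d\xi),\qquad L(x,y)=\Phi(x)+\langle f(x),y\rangle,\tag{3}$$

the dual problem is

(D) maximize $g(y)=\inf_{x\in\mathcal X}L(x,y)$ over $y\in\mathcal Y$.

The main theorem of [1] gives $\min(\mathrm P)=\max(\mathrm D)$ when $\Xi$ is the compact support of $\sigma$, the constraints are continuous in $\xi$, the measure $\sigma$ is "laminary", $X$ has interior, and strict feasibility holds. It goes through continuous decision rules, and it also equates the values of the continuous and almost sure versions of (P). This approach is developed by Rockafellar and Wets in [2], [3].

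A second line of work imposes the constraints almost surely. It yields multipliers in the dual of $\mathcal L^\infty$ [4], or summable ones under relatively complete recourse and its extensions [5], [6], [7]. For constraints imposed pointwise on an analytic set of scenarios, there is the superhedging duality of [8]. It allows unbounded decisions, but its strategies are measurable only for the $\sigma$-field generated by the projective sets.

Our purpose is to find out what the duality between (P) and (D) requires when the uncertainty carries no topological structure. Under the standing assumptions we prove three things.

- One always has $\min(\mathrm P)=\sup(\mathrm D)$, and a feasible problem has a Borel optimal rule (Theorem 2).
- If (P) is feasible and a multiplier exists, there is one made of a density and of terms that put, after each history, a bounded number of atoms on the future (Theorem 3). This refines [1] even under the hypotheses made there.
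- For feasible constraints we give a necessary and sufficient condition for multipliers to exist, with a uniform norm bound, for all distributions and costs. Under strict feasibility, they exist for all distributions and costs as soon as they exist for point masses and linear costs (Theorem 4).

A corollary then contains the existence and saddle point assertions of [1] without laminarity, compact support or continuity in $\xi_1$. It also covers linear constraints with fixed coefficients, including equations, when $X$ is polyhedral. The assertions of [1] about continuous rules are not extended here.

Two normalizations are convenient. First, discard each coordinate of $z$ that is, on $X$, an affine function of the preceding ones. This preserves nonanticipativity, does not increase any $n_k$, and changes distances by bounded factors only. We may therefore assume that $X$ contains a ball with center $z^*$ and radius $r>0$. Let $\Delta$ be the diameter of $X$, and let $M$ bound $|f_1|,\dots,|f_m|$ on $\Xi\times X$.

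Second, only values on $X$ matter, so we extend each $f_i(\xi,\cdot)$ from $X$ to $R^n$ as a convex function with the same Lipschitz constant. For $i\ge1$ these constants are bounded. For $i=0$ the constant is denoted by $\operatorname{lip}(\xi)$. It is summable, because a convex function is controlled on a neighborhood of $X$ by its values at finitely many points.

We use three facts about analytic sets [9]. Two disjoint analytic sets are separated by a Borel set (Lusin). Analytic sets are measurable for the completion of any finite Borel measure. An analytic subset of a product of Polish spaces has a selection over its projection which is Borel outside a null set of any given finite measure (Jankov and von Neumann). The word "select" will refer to this last fact.

The basic objects are finite combinations of constraints from which the future decisions cancel. For an affine function $a$ on $R^n$, let $\nabla_j a$ be its gradient with respect to $z_j$. A *cut at* $s\in H_k$ is a finite, possibly empty, list $c$ of triples $(\omega,\lambda,a)$ such that

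$$\omega\in\Xi,\quad \omega^k=s,\quad \lambda\in R^m_+,\quad a\text{ is affine},\quad a\le\lambda\cdot f(\omega,\cdot)\ \text{ on }X,$$

where $f=(f_1,\dots,f_m)$, and such that

$$\sum_{(\omega,\lambda,a)\in c,\ \omega^j=t}\nabla_j a=0\qquad\text{for all } j>k,\ t\in H_j.\tag{4}$$

Its function is $a_c=\sum a$, which depends only on $z^k$. Its measure is $\eta_c=\sum\lambda\,\delta_\omega\in\mathcal Y$. Cuts at $s$ can be added and multiplied by nonnegative numbers. A cut at $t\in H_{k+1}$ whose function does not depend on $z_{k+1}$ is also a cut at $t^k$.

Summing the inequalities in a cut and using (4), we get

$$a_c(x(\xi))\le\langle f(x),\eta_c\rangle\qquad\text{if } \xi\in\Xi,\ \xi^k=s.\tag{5}$$

This holds for $x\in\mathcal X$. More generally, it holds for any nonanticipative assignment of points of $X$ to $\xi$ and the scenarios of $c$.

Put

$$e_k=\prod_{k<j<N}(n_j+1),\qquad d_k=(n_1+\dots+n_k)\,e_k,\tag{6}$$

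an empty product being 1. The next two lemmas are forms of the classical arguments of Fourier–Motzkin and Farkas.

**LEMMA 1.** *Every cut at $s\in H_k$ has the same function and measure as a sum of cuts at $s$ involving at most $e_k$ scenarios each.*

PROOF. This is clear for $k=N$. For $k<N$, group the triples according to $t=\omega^{k+1}$. Each group is a cut at $t$ whose function does not depend on $z_{k+1}$. This settles $k=N-1$.

For smaller $k$, decompose a group by induction into cuts $c_l$ at $t$ with at most $e_{k+1}$ scenarios. The vector $(1,\dots,1)$ is a nonnegative solution of $\sum_l\alpha_l\nabla_{k+1}a_{c_l}=0$. It is therefore a sum of nonnegative solutions with at most $n_{k+1}+1$ nonzero entries. Each of these gives a cut $\sum_l\alpha_lc_l$ at $s$ with at most $(n_{k+1}+1)e_{k+1}=e_k$ scenarios. ∎

**LEMMA 2.** *Let $Y$ be a nonempty compact convex set, and let $A$ be a convex cone of affine functions containing all those that are nonpositive on $Y$. If an affine function $b$ is negative on $\{z\in Y\mid a(z)\le0\text{ for all }a\in A\}$, then $b\in A$.*

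PROOF. By compactness there are $a_1,\dots,a_q\in A$ with $\max\{-b,a_1,\dots,a_q\}>0$ on $Y$. By the minimax theorem some convex combination of these functions is positive on $Y$. After a small perturbation, the weight of $-b$ is positive. Thus $b$ is majorized on $Y$ by an element of $A$, and so belongs to $A$. ∎

Let $A_k(s)$ be the cone of functions of cuts at $s$, and let $X^k$ be the projection of $X$ on the first $k$ stages. The induced constraints are described by the compact convex sets

$$K_k(s)=\{u\in X^k\mid a(u)\le0\text{ for all }a\in A_k(s)\},\qquad K(\xi)=\{z\in X\mid z^k\in K_k(\xi^k),\ 0\le k\le N\}.\tag{7}$$

Here $K_0$ is a point or is empty. For $\xi\in\Xi$ we have $K_N(\xi)=D(\xi)$, since a convex function is the supremum of its affine minorants. By (5), every feasible rule has $x(\xi)\in K(\xi)$. Moreover,

$$u\in K_k(s),\ \ t\in H_{k+1},\ \ t^k=s\quad\Longrightarrow\quad (u,v)\in K_{k+1}(t)\text{ for some }v.\tag{8}$$

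Indeed, if no scenario has history $t$, then $K_{k+1}(t)=X^{k+1}$ and (8) is obvious. Otherwise $A_{k+1}(t)$ contains all affine functions of $z^{k+1}$ that are nonpositive on $X^{k+1}$. If (8) failed, some affine function $b$ of $z^k$ would be positive at $u$ and negative on $K_{k+1}(t)$. Lemma 2 would put $b$ in $A_{k+1}(t)$, hence in $A_k(s)$, which is a contradiction.

The pairs $(s,c)$ with $c$ a cut at $s$ form a Borel subset of a countable disjoint union of Euclidean spaces. A compact set $Q$ misses $K_k(s)$ exactly when there are finitely many cuts at $s$ whose functions have a positive maximum at every point of $Q\cap X^k$. This is an open condition on those functions. Hence $\{s\mid K_k(s)\cap Q=\emptyset\}$ is analytic. For the same reason,

$$\{(t,u)\mid (u,v)\notin K_{k+1}(t)\text{ for all }v\in Q\}\quad\text{is analytic for compact }Q.\tag{9}$$

In particular, these multifunctions are measurable for the completion of any finite Borel measure. They and their finite intersections thus have countable families of measurable selections that are dense in each nonempty value [10, Ch. 14].

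They need not be Borel: the constraint $z_1\ge 1_W(\xi)$ already brings in the projection of the Borel set $W$. Nevertheless they have Borel selections, by the following elementary use of Lusin's theorem. (For a related Borel selection problem see Clerico [11].)

**LEMMA 3.** *For $t$ in a Euclidean space, let $\Gamma(t)$ be a nonempty closed subset of a fixed cube. If $\{t\mid\Gamma(t)\cap Q=\emptyset\}$ is analytic for each compact $Q$, then $\Gamma$ has a Borel selection defined everywhere.*

PROOF. Suppose the space is divided into finitely many Borel pieces, and that each piece is assigned a closed box which meets $\Gamma(t)$ for all $t$ in the piece. At the start there is one piece, with the given cube.

Halve a box across a longest side into closed boxes $Q'$ and $Q''$. The points of the piece at which $\Gamma$ misses $Q'$, and those at which it misses $Q''$, form disjoint analytic sets. Take a Borel subset of the piece containing the first and disjoint from the second. Assign $Q''$ to it, and $Q'$ to the rest of the piece.

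On repeating this, the centers of the boxes assigned to $t$ converge to a point of $\Gamma(t)$. The limit is a Borel function of $t$. ∎

**THEOREM 1.** (i) *A feasible rule exists if and only if every set of at most $e_0$ scenarios admits a nonanticipative assignment $\omega\mapsto x(\omega)\in D(\omega)$.*

(ii) *If $x\in\mathcal N$ and $x(\xi)\in K(\xi)$ for $\sigma$-almost every $\xi$, then $x$ agrees almost everywhere with a feasible rule.*

(iii) *For every $\xi\in\Xi$, the set $K(\xi)$ is the set of values at $\xi$ of the feasible rules.*

PROOF. Necessity in (i) is clear. Under the condition in (i), inequality (5) gives $a_c\le0$ for the cuts at the empty history with at most $e_0$ scenarios. By Lemma 1 this holds for all cuts there, so $K_0\ne\emptyset$. The hypothesis of (ii) also gives $K_0\ne\emptyset$.

We now construct Borel functions with $\bar x^k(s)\in K_k(s)$ for all $s\in H_k$. Given $\bar x^k$, put
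$$\Gamma(t)=\{v\mid(\bar x^k(t^k),v)\in K_{k+1}(t)\}.$$
By (8), (9) and Lemma 3, $\Gamma$ has a Borel selection $\bar x_{k+1}$.

In case (ii), assume inductively that $\bar x^k=x^k$ almost everywhere. The set where $x_{k+1}(t)\notin\Gamma(t)$ is then analytic and null for the law of $\xi^{k+1}$. Redefine $\bar x_{k+1}$ to be $x_{k+1}$ on a Borel set of full measure that avoids it.

At the last stage $\bar x(\xi)\in K_N(\xi)=D(\xi)$ for all $\xi\in\Xi$, which proves (i) and (ii). For (iii), apply (ii) to a constant rule and the point mass at $\xi$. ∎

To pass from cuts to multipliers, call a Borel map $\xi\mapsto(c_0(\xi),\dots,c_N(\xi))$ a *field of cuts* if each $c_k(\xi)$ is a cut at $\xi^k$. Put $a_\xi=\sum_k a_{c_k(\xi)}$. If $\sum_k\|\eta_{c_k(\xi)}\|$ is summable, then (5) gives

$$y=\int\sum_k\eta_{c_k(\xi)}\,\sigma(d\xi)\in\mathcal Y,\qquad L(x,y)\ge\Phi(x)+\int a_\xi(x(\xi))\,\sigma(d\xi)\quad(x\in\mathcal X).\tag{10}$$

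**THEOREM 2.** *Under the standing assumptions alone, $\min(\mathrm P)=\sup(\mathrm D)$. Both sides are $+\infty$ if there is no feasible rule, and otherwise the minimum is attained.*

PROOF. Clearly $\inf(\mathrm P)\ge\sup(\mathrm D)$. Let $\mathcal X'\subset\mathcal L^2(\sigma;R^n)$ consist of the classes of rules with values in $X$ almost everywhere. It is convex, bounded and closed, hence weakly compact. On it $\Phi$ is convex and norm continuous, hence weakly lower semicontinuous.

Let $\mathcal A$ be the convex cone of maps $\xi\mapsto a_\xi$ coming from fields with bounded masses and bounded $a_\xi$. By (10) and Fan's minimax theorem [12],
$$\sup(\mathrm D)\ \ge\ \sup_{a\in\mathcal A}\min_{x\in\mathcal X'}\Big\{\Phi(x)+\int a_\xi(x(\xi))\,d\sigma\Big\}=\min_{x\in\mathcal X'}\sup_{a\in\mathcal A}\Big\{\Phi(x)+\int a_\xi(x(\xi))\,d\sigma\Big\}.$$

If $x(\xi)\in K(\xi)$ almost everywhere, the last supremum is $\Phi(x)$. Otherwise, for some $k$ we can select cuts at $\xi^k$ whose functions are positive at $x(\xi)$, on a set of positive measure. Restrict to a subset of positive measure where they are bounded, use the empty cut elsewhere, and scale. The supremum is then $+\infty$.

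The right side is thus the minimum of $\Phi$ subject to $x(\xi)\in K(\xi)$ almost everywhere. By Theorem 1(ii) this is $\min(\mathrm P)$. ∎

We turn to the existence of multipliers. Let
$$V(x)=\sup_{\xi\in\Xi}\max\{0,f_1(\xi,x(\xi)),\dots,f_m(\xi,x(\xi))\}.$$
The role of strict feasibility will be played by an error bound, with some constant $\kappa$:

(EB) for every $x\in\mathcal X$ there is a feasible rule $x'$ with $\sup_{\xi\in\Xi}|x(\xi)-x'(\xi)|\le\kappa V(x)$.

Strict feasibility implies (EB) with $\kappa=\Delta/\varepsilon$: move $x$ toward $x^\circ$ by the fraction $V(x)/(V(x)+\varepsilon)$. Error bounds for almost sure constraints are used in multistage optimality conditions by Dentcheva and Ruszczyński [13].

The next lemma provides a price for nonanticipativity. The backward induction on singular functionals in its proof is that of Rockafellar and Wets [5]; see also [7].

**LEMMA 4.** *Assume* (EB), *and let $\bar x$ solve* (P). *There is $p\in\mathcal L^1(\sigma;R^n)$ with $E[p_k\mid\xi^k]=0$ for all $k$ such that, for almost every $\xi$,*
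$$f_0(\xi,z)\ge f_0(\xi,\bar x(\xi))+p(\xi)\cdot(z-\bar x(\xi))\qquad\text{for all }z\in K(\xi).$$
*Moreover $\int|p|\,d\sigma\le C\int\operatorname{lip}\,d\sigma$, where $C$ does not depend on $\sigma$ or $f_0$.*

PROOF. Let $\mathcal C$ be the set of all $u\in\mathcal L^\infty(\sigma;R^n)$, anticipative or not, with $u(\xi)\in K(\xi)$ almost everywhere. Suppose $x\in\mathcal N$ has distance less than $\delta$ from $\mathcal C$. We first show that $x$ is close to a feasible rule.

Put $Tz=z^*+\frac r{r+\delta}(z-z^*)$. If $x'$ is feasible and $b$ is a constant vector with $|b|\le1$, then
$$T(x'+\delta b)=\tfrac r{r+\delta}\,x'+\tfrac\delta{r+\delta}\,(z^*+rb).$$
This rule lies in $\mathcal X$, satisfies the relaxed constraints $f_i\le\delta M/r$, and is within $\delta\Delta/r$ of $x'$. By Theorem 1(iii), $Tx(\xi)$ therefore belongs almost everywhere to the set $K(\xi)$ formed for the relaxed constraints. By Theorem 1(ii), $Tx$ has a version in $\mathcal X$ with $V\le\delta M/r$. Now (EB) gives a feasible rule within $\kappa_1\delta$ of $x$ in $\mathcal L^\infty$, where $\kappa_1=1+(\Delta+\kappa M)/r$.

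Let $\Lambda=\int\operatorname{lip}\,d\sigma$. It follows that $\bar x$ minimizes over $\mathcal N$ the Lipschitz convex function $\Phi+\kappa_1\Lambda\operatorname{dist}(\cdot,\mathcal C)$ on $\mathcal L^\infty$. This function therefore has a subgradient $\psi_N$ at $\bar x$ that vanishes on $\mathcal N$, and $\|\psi_N\|\le(1+\kappa_1)\Lambda$.

Let $\mathcal C_k$ consist of the bounded measurable functions $u$ of $\xi^k$ with $u^j\in K_j(\xi^j)$ almost everywhere for all $j\le k$. Put $\Phi_N=\Phi$, and $\Phi_k=0$ for $k<N$. Going backward, we construct functionals $\psi_k$ on the space $\mathcal L^\infty$ of functions of $\xi^k$ with values in $R^{n_1+\dots+n_k}$, and summable functions $w_j$ of $\xi^j$, such that

$$\psi_k(x^k)+\sum_{j>k}\int w_j\cdot x^j\,d\sigma=0\quad(x\in\mathcal N),\tag{11}$$

$$\psi_k(u-\bar x^k)\le\Phi_k(u)-\Phi_k(\bar x^k)\quad(u\in\mathcal C_k).\tag{12}$$

Both hold for $k=N$. Given $\psi_k$, the Yosida–Hewitt decomposition [14] writes it as $w_k+\psi_k'$. Here $w_k$ is summable, $\psi'_k$ is carried by each of a sequence of sets $Z_l$ with $\sigma(Z_l)\to0$, and neither part has larger norm than $\psi_k$.

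Apply (12) to the function equal to $u$ on $Z_l$ and to $\bar x^k$ elsewhere, and then to the function with these roles exchanged. In the limit we obtain

$$\psi_k'(u-\bar x^k)\le0,\qquad\int w_k\cdot(u-\bar x^k)\,d\sigma\le\Phi_k(u)-\Phi_k(\bar x^k)\quad(u\in\mathcal C_k).\tag{13}$$

Taking in (11) rules with only the $k$th component nonzero shows that $\psi_k$ is given on that component by a summable function. Hence $\psi_k'$ vanishes on that component. Define $\psi_{k-1}(u)=\psi'_k(u,0)$ for functions $u$ of $\xi^{k-1}$. Then (11) holds for $k-1$. So does (12), because by (8) and measurable selection each element of $\mathcal C_{k-1}$ extends to an element of $\mathcal C_k$.

Let $p=\sum_k w_k$, each $w_k$ being padded with zeros. For $k=0$, (11) says that $p$ annihilates $\mathcal N$, and the norm bound holds with $C=N(1+\kappa_1)$. Finally, test the second inequality in (13) with functions equal to one of a countable dense family of selections on an arbitrary measurable set, and to $\bar x^k$ elsewhere. This gives its pointwise form almost everywhere. Summing over $k$ finishes the proof. ∎

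We can now describe how singular a multiplier needs to be.

**THEOREM 3.** *Suppose* (P) *is feasible and $y$ solves* (D). *Then* (D) *has a solution $\hat y$ with $\|\hat y\|\le\|y\|$ of the form*

$$\hat y(W)=\int_W\hat\lambda\,d\sigma+\sum_{k=1}^{N-1}\int\eta_k(\xi^k,W)\,\sigma(d\xi).\tag{14}$$

*Here $\hat\lambda\ge0$ is summable, and $\eta_k(s,\cdot)\in\mathcal Y$ depends measurably on $s$ and is carried by at most $d_k$ scenarios, all having history $s$.*

PROOF. Let $\bar x$ solve (P). By Theorem 2, $L(x,y)\ge\Phi(\bar x)$ on $\mathcal X$. So $\langle f(\bar x),y\rangle=0$, and $\bar x$ minimizes $L(\cdot,y)$ on $\mathcal X$. Let $\mu$ be the probability measure proportional to $\sigma+\sum_iy_i$, and put $\rho=d\sigma/d\mu$ and $\lambda_i=dy_i/d\mu$. Then $\lambda\cdot f(\xi,\bar x(\xi))=0$ almost everywhere for $\mu$.

Apply Lemma 4 to the distribution $\mu$, the cost $\rho f_0+\lambda\cdot f$, and the constraint $-1\le0$, for which (EB) is trivial and $K(\xi)=X$. With the resulting $p$, the sum rule for subgradients lets us select $\gamma(\xi)\in\partial f_0(\xi,\bar x(\xi))$ so that the affine function
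$$a_\xi(z)=(p(\xi)-\rho(\xi)\gamma(\xi))\cdot(z-\bar x(\xi))$$
satisfies $a_\xi\le\lambda(\xi)\cdot f(\xi,\cdot)$ on $X$, almost everywhere. Its coefficients are $\mu$-summable, since $|\gamma|\le\operatorname{lip}$. For $x\in\mathcal X$,

$$\int a_\xi(x(\xi))\,d\mu=-\int\gamma\cdot(x-\bar x)\,d\sigma\ge\Phi(\bar x)-\Phi(x).\tag{15}$$

We split this integral according to the stage at which a scenario becomes invisible to $\sigma$. Let $\rho_k=E_\mu[\rho\mid\xi^k]$ and $S_k=\{\rho_k>0\}$. Up to $\mu$-null sets, the $S_k$ decrease from $S_0=\Xi$, and $\rho=0$ off each $S_k$. Hence

$$E_\mu[\nabla_ja_\xi\mid\xi^j]=0\quad\text{off }S_j,\qquad j=1,\dots,N.\tag{16}$$

Introduce the convex cones
$$B_k(s)=\{(a_c,\tau)\mid c\text{ is a cut at }s,\ \|\eta_c\|\le\tau\},$$
and put $h=(a_\xi,\sum_i\lambda_i)$ and $h_j=E_\mu[h\mid\xi^j]$. Then $h_N=h\in B_N(\xi)$ almost everywhere.

We claim that, off $S_j$ with $j\ge1$, almost everywhere $h_j\in B_{j-1}(\xi^{j-1})$. By (16) it is enough to show $h_j\in B_j(\xi^j)$ there, and this is known for $j=N$. For $j<N$, the claim for $j+1$ says that, off $S_j$, the vector $h_{j+1}$ lies in $B_j(\xi^j)$. Now the mean of a summable random vector in a finite-dimensional convex set lies in that set, closed or not. (If the mean is not a relative interior point, the vector lies almost surely in a supporting hyperplane, and one inducts on the dimension.) Applying this to the conditional distributions given $\xi^j$ proves the claim.

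Let $T_k=S_k\setminus S_{k+1}$ for $k<N$, and $T_N=S_N$. Put $b_k=E_\mu[1_{T_k}h\mid\xi^k]$. By the claim and the same fact about means, $b_k\in B_k(\xi^k)$ almost everywhere. Also $b_k=0$ off $S_k$. Define
$$(a_k,\tau_k)=b_k/\rho_k\quad\text{on }S_k.$$
This is a $\sigma$-summable function of $\xi^k$ with values in $B_k(\xi^k)$, and $\sum_k\int\tau_k\,d\sigma=\|y\|$.

By (16), the terms involving $x_j$ with $j>k$ contribute nothing to the integral of $a_\xi(x(\xi))$ over $T_k$. That integral therefore equals $\int a_k(\xi^k)(x(\xi))\,d\sigma$. So (15) becomes

$$\Phi(x)+\sum_{k=0}^N\int a_k(\xi^k)(x(\xi))\,\sigma(d\xi)\ge\min(\mathrm P)\qquad(x\in\mathcal X).\tag{17}$$

Functions of cuts are nonpositive at the values of $\bar x$. Taking $x=\bar x$ in (17) thus shows that $a_k(s)$ vanishes at $\bar x^k(s)$ for almost every $s$.

Fix such an $s$. By Lemma 1, write $a_k(s)=\sum_la_{c_l}$, where the cuts $c_l$ have at most $e_k$ scenarios each and total mass at most $\tau_k(s)$. Every $a_{c_l}$ vanishes at $\bar x^k(s)$, so these functions lie in a space of dimension $n_1+\dots+n_k$. The linear program
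$$\text{minimize }\sum_l\alpha_l\|\eta_{c_l}\|\quad\text{subject to }\sum_l\alpha_la_{c_l}=a_k(s),\ \ \alpha\ge0,$$
then has an optimal solution with at most $n_1+\dots+n_k$ nonzero entries.

Hence $a_k(s)$ is the function of a cut at $s$ with at most $d_k$ scenarios and mass at most $\tau_k(s)$. For $k=0$ this cut is empty, and for $k=N$ it involves only the scenario $s$. Select such cuts as functions of $s$. By (10) and (17), the resulting field defines the required $\hat y$. ∎

We record a special case of (17). Let $\sigma$ be the point mass at $\xi$, and let $f_0=-a$, where $a$ is affine with maximum 0 on $K(\xi)$. Then $\min(\mathrm P)=0$. Using constant rules in (17), we see that any solution $y$ of (D) yields cuts $c_k$ at $\xi^k$ with

$$a\le\sum_ka_{c_k}\ \text{ on }X,\qquad\sum_k\|\eta_{c_k}\|\le\|y\|.\tag{18}$$

The number $d_1$ in Theorem 3 cannot be lowered, even under all the hypotheses of [1]. Let $X=[-1,1]^n$ and $\xi_1=0$. Let $\xi_2=(\alpha,\theta)$ be uniform on $\{1,\dots,n_1\}\times[0,1]$. For $2\le j<N$, let $\xi_{j+1}$ be uniform on the vertices of an $n_j$-dimensional simplex in $R^{n_j}$ with barycenter 0. Take these observations independent, and put
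$$f_0=-\sum_{\beta=1}^{n_1}z_{1,\beta},\qquad f_1=z_{1,\alpha}+\sum_{j=2}^{N-1}\xi_{j+1}\cdot z_j-\theta.$$

Averaging the constraints with $\theta=0$ gives $x_1\le0$, so $\bar x=0$ is optimal. A multiplier must be carried by the $d_1$ scenarios with $\theta=0$. Stationarity in $x_1$ gives mass 1 to each value of $\alpha$, and stationarity in $x_j$ divides the mass equally among the values of $\xi_{j+1}$. The multiplier thus charges all $d_1$ scenarios. Since $\theta=0$ has probability zero, only the term $k=1$ of (14) can carry it.

One more condition is needed to state the main result. It is a multistage analogue of the Farkas–Minkowski property of semi-infinite programming [15], with a bound. For $\xi\in\Xi$ it reads:

(FM) for every affine $a$ that is nonpositive on $K(\xi)$, there is a finitely supported $\eta\in\mathcal Y$ with $\|\eta\|\le\kappa|\nabla a|$ and $a(x(\xi))\le\langle f(x),\eta\rangle$ for all $x\in\mathcal X$.

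Feasibility, (EB) and (FM) depend only on $\Xi$, $X$ and $f_1,\dots,f_m$. In the next theorem these data are fixed, while $\sigma$ and $f_0$ vary. The constraints remain in force on all of $\Xi$ whatever $\sigma$ may be.

**THEOREM 4.** *Suppose* (P) *is feasible. The following are equivalent.*

(a) *There is $\kappa$ such that, for every $\sigma$ and $f_0$, problem* (D) *has a solution with $\|y\|\le\kappa\int\operatorname{lip}\,d\sigma$.*

(b) *The same holds for finitely supported $\sigma$ and costs linear in $z$.*

(c) *There is $\kappa$ such that* (EB) *holds and* (FM) *holds at every $\xi\in\Xi$.*

*If* (P) *is strictly feasible, these are also equivalent to:*

(d) *Problem* (D) *has a solution whenever $\sigma$ is a point mass and the cost is linear in $z$.*

*For a given $\sigma$, if* (EB) *holds and* (FM) *holds at almost every $\xi$ with a common $\kappa$, then $\min(\mathrm P)=\max(\mathrm D)$ for every $f_0$, and* (D) *has a solution of the form* (14).

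PROOF. We begin with the last assertion. Let $\bar x$ solve (P), and take $p$ from Lemma 4. By the sum rule, for almost every $\xi$ there is $\gamma\in\partial f_0(\xi,\bar x(\xi))$ such that
$$a(z)=(p(\xi)-\gamma)\cdot(z-\bar x(\xi))$$
has maximum 0 on $K(\xi)$.

The measure supplied by (FM) for this $a$ solves (D) for the point mass at $\xi$ and the cost $-a$. So there are cuts as in (18), with total mass at most $\kappa|p(\xi)-\gamma|$. These requirements on $(\xi,\gamma,c_0,\dots,c_N)$, namely $\gamma\in\partial f_0(\xi,\bar x(\xi))$, the inequality on $X$ and the mass bound, define a Borel set. We can therefore select $\gamma$ and the cuts together.

The measure $y$ in (10) then satisfies $\|y\|\le\kappa(C+1)\int\operatorname{lip}\,d\sigma$. Since $p$ annihilates $\mathcal N$,
$$L(x,y)\ge\Phi(x)+\int(p-\gamma)\cdot(x-\bar x)\,d\sigma=\Phi(x)-\int\gamma\cdot(x-\bar x)\,d\sigma\ge\Phi(\bar x)\qquad(x\in\mathcal X).$$
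Thus $y$ solves (D), and Theorem 3 gives the form (14). This also proves that (c) implies (a). Obviously (a) implies (b), and (b) implies (d).

Assume (b). For the point mass at $\xi$ and the cost $-a$, Theorem 3 turns the given solution of (D) into a finitely supported one of no larger norm. If $a\le0$ on $K(\xi)$, the optimal value is nonnegative, and this gives (FM).

To prove (EB), let $x\in\mathcal X$. We may suppose $V(x)>0$ and $\kappa>0$. Take a finite set $F\subset\Xi$ and vectors $v(\omega)$, $\omega\in F$, with $\sum_F|v(\omega)|\le1$. Apply (b) with $\sigma$ uniform on $F$ and with cost $-|F|\,v(\omega)\cdot z$ on $F$. The inequality $L(x,y)\ge\min(\mathrm P)$ gives
$$\sum_Fv(\omega)\cdot x(\omega)-\sup_{x'\text{ feasible}}\sum_Fv(\omega)\cdot x'(\omega)\le\langle f(x),y\rangle\le\kappa V(x).$$

By separation, the restriction of $x$ to $F$ has distance at most $\kappa V(x)$, in the maximum norm, from the convex set of restrictions of feasible rules. Add to (1) the constraint $|z-x(\xi)|\le2\kappa V(x)$. The enlarged system can be satisfied nonanticipatively on every finite set of scenarios, so by Theorem 1(i) it has a feasible rule. This is (EB) with constant $2\kappa$, and (c) follows.

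Finally, assume (d) and strict feasibility. We already know that (EB) holds. In checking (FM) we may raise $a$ by a constant until its maximum on $K(\xi)$ is 0. By (d) and Theorem 3, there is a finitely supported $\eta$ with $a(x(\xi))\le\langle f(x),\eta\rangle$ on $\mathcal X$. Taking $x=x^\circ$ gives
$$\varepsilon\|\eta\|\le-a(x^\circ(\xi))\le\Delta|\nabla a|.$$
So (c) holds with $\kappa=\Delta/\varepsilon$. ∎

**COROLLARY.** *Suppose that, for $\sigma$-almost every $\xi$, the section $\{\omega\in\Xi\mid\omega_1=\xi_1\}$ is compact and the functions $f_i(\cdot,z)$, for $i\ge1$ and $z\in X$, are upper semicontinuous on it. Suppose also that* (EB) *holds. This is so in each of the following cases:*

(i) (P) *is strictly feasible;*

(ii) (P) *is feasible, $X$ is polyhedral, and $f_i(\xi,z)=\alpha_i\cdot z-\beta_i(\xi)$ on $X$ for $i\ge1$, with fixed vectors $\alpha_i$.*

*Then* (P) *and* (D) *both have solutions, the pairs of solutions are exactly the saddle points of $L$ on $\mathcal X\times\mathcal Y$, and some solution of* (D) *has the form* (14).

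PROOF. Case (i) has been treated. In case (ii), consider a set $F$ of at most $e_0$ scenarios. The nonanticipative assignments on $F$ that satisfy (1) form a nonempty polyhedron. Its matrix depends only on the size of $F$ and on which histories coincide, so there are finitely many possible matrices. Hoffman's theorem [16] bounds the distance to a nonempty polyhedron by the largest violation of its inequalities, times a constant depending only on the matrix. Hence, with one $\kappa$ for all $F$, each $x\in\mathcal X$ is within $\kappa V(x)$ on $F$ of such an assignment. Theorem 1(i), applied with the additional constraint $|z-x(\xi)|\le\kappa V(x)$, gives (EB).

It remains to verify (FM), with the constant of (EB), at a point $\xi$ whose section is as stated. Let $a$ have maximum 0 on $K(\xi)$, attained by a feasible rule $\bar x$. For $\delta>0$, consider the relaxed constraints $f_i-\delta\le0$. By (EB) and Theorem 1(iii), the function
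$$b_\delta=a-\kappa\delta|\nabla a|-\delta^2$$
is negative on the set $K(\xi)$ formed for them. By Lemma 2, it is a sum of functions of cuts for the relaxed constraints at $\xi^0,\dots,\xi^N$. The term at $\xi^0$ is a nonpositive constant and can be absorbed into the term at $\xi^N$.

By Lemma 1 and Carathéodory's theorem, we may use at most $q=(n+1)e_1$ scenarios $\omega(l,\delta)$ in all. They lie in the section through $\xi$. If $\eta_\delta$ is the total measure, (5) gives

$$b_\delta(x(\xi))\le\langle f(x),\eta_\delta\rangle-\delta\|\eta_\delta\|\tag{19}$$

for every nonanticipative assignment of points of $X$ to $\xi$ and these scenarios. The choice $x=\bar x$ shows that $\|\eta_\delta\|\le\kappa|\nabla a|+\delta$.

Along a sequence $\delta\to0$, the scenarios $\omega(l,\delta)$ converge to points $\omega(l)$ of the section, and their weights converge. Let $\eta$ be the limiting measure, so that $\|\eta\|\le\kappa|\nabla a|$. We may also assume that the pattern of coincidences among the histories of $\xi,\omega(1,\delta),\dots,\omega(q,\delta)$ is constant along the sequence. These coincidences persist in the limit.

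For any $x\in\mathcal X$, the assignment $\xi\mapsto x(\xi)$, $\omega(l,\delta)\mapsto x(\omega(l))$ is therefore nonanticipative. Insert it in (19) and use upper semicontinuity. The result is $a(x(\xi))\le\langle f(x),\eta\rangle$, which is (FM).

Theorem 4 now gives $\min(\mathrm P)=\max(\mathrm D)$ and the form (14). The saddle point statement is the usual consequence of this equality. ∎

Under the hypotheses of [1, Theorem 4], applying [1, Theorem 3] to the constraints $f_i+\varepsilon\le0$ gives strict feasibility in our sense. The existence and saddle point conclusions of [1] are thus contained in case (i).

The compactness in the corollary cannot simply be omitted. Let $N=2$, $\xi_1=0$, and let $\xi_2$ be Gaussian on $R$. Take $X=[-1,1]^2$, $f_0=-z_1$ and $f_1=z_1-\exp(-\xi_2^2)$. The problem is strictly feasible and has value 0. No constraint is active at the optimum, so a multiplier would have to vanish, whereas $g(0)=-1$. Here $\min(\mathrm P)=\sup(\mathrm D)$ by Theorem 2, and what fails is (FM): no finite set of scenarios implies the induced constraint $z_1\le0$.
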